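# Acceleration by negative inertia: the exact threshold for a two-step inertial algorithm for convex bilevel optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The two-step inertial forward-backward algorithm of Sae-jia and Suantai combines a positive inertial coefficient with a negative one. We bound their sizes by $\mu$ and $\rho$ and determine exactly when the algorithm can be accelerated. Put $\gamma_j=\mu(j+1)\rho^j$. For the best choice of parameters, the worst-case value of the smallest inner optimality gap in $N$ iterations has order $N^{-2}$ if $\gamma_j\ge1$ for some even $j$ or $\gamma_j>1$ for some odd $j$. In every other case it has order $N^{-1}$. For $\mu=\rho$ the threshold is $3^{-1/3}\approx0.693$, so acceleration is possible although the total momentum stays away from one. For quadratic inner problems, we attain the accelerated rate with constant relaxation weights and a sufficiently small constant step size, under all the control conditions of the original paper. For general composite inner problems, our construction uses relaxation weights that are not bounded away from zero. In both constructions the iterates converge strongly to the bilevel solution.

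**Keywords:** two-step inertial algorithm; convex bilevel optimization problem; lower bound; negative inertia; parametric resonance

**Mathematics Subject Classification:** 39A06, 47H10, 65K10, 90C25

## 1. Introduction

Training a classifier often leads to a convex problem with many minimizers, and a second objective is then used to choose among them. This gives a convex bilevel optimization problem. Its *outer* level is

$$\min_{u\in\Lambda}\phi(u), \tag{1.1}$$

where $\phi$ is a smooth strongly convex function on a real Hilbert space $\mathcal H$. The set $\Lambda\neq\emptyset$ consists of the solutions of the *inner* level

$$\min_{u\in\mathcal H}F(u):=\varphi(u)+\psi(u). \tag{1.2}$$

Here $\varphi$ is convex with an $L$-Lipschitz gradient, and $\psi:\mathcal H\to(-\infty,\infty]$ is proper, convex and lower semicontinuous. For $c\in(0,2/L)$, the mapping $T=\operatorname{prox}_{c\psi}(I-c\nabla\varphi)$ is nonexpansive and has fixed point set $\Lambda$.

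We first recall the methods that lead to the algorithm studied here. In 2000, Moudafi [1] proposed the viscosity iteration

$$u_{n+1}=\iota_nf(u_n)+(1-\iota_n)Tu_n, \tag{1.3}$$

where $f$ is a contraction. Sabach and Shtern [2] took $f=I-s\nabla\phi$ and obtained BiG-SAM, whose inner optimality gap is $O(1/n)$.

Inertial methods go back to Polyak [3]. Nesterov's method [4] and FISTA, due to Beck and Teboulle [5], have the form

$$u_{n+1}=T\big(u_n+\theta_n(u_n-u_{n-1})\big) \tag{1.4}$$

and reach the rate $O(1/n^2)$ for (1.2). Shehu et al. [6] added an inertial step to BiG-SAM. Recently, Shehu [7] combined the last-iterate rate $o(1/n^2)$ with strong convergence to the point of $\Lambda$ nearest to a given anchor. All these accelerated rates use coefficients $\theta_n\to1$.

Polyak [8] also suggested using more than one previous increment. Multi-step inertia was studied by Liang et al. [9], and Iyiola and Shehu [10] analyzed a two-step inertial proximal point method with a nonpositive second coefficient. In 2024, Sae-jia and Suantai [11] proposed the following method for (1.1). We write $d_n=u_n-u_{n-1}$ and $T_n=\operatorname{prox}_{c_n\psi}(I-c_n\nabla\varphi)$.

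---

**Algorithm 1** ([11, Algorithm 4])

**Input:** $u_{-1},u_0,u_1\in\mathcal H$, an outer step $s>0$, $c_n\in(0,2/L)$, $\mu_n>0$, $\rho_n<0$, $\eta_n>0$, and $\iota_n,\lambda_n,\delta_n\in(0,1)$ with $\lambda_n+\delta_n<1$.

**For** $n\ge1$, **set** (reading a quotient by zero as $\pm\infty$)

$$\theta_n=\min\Big\{\mu_n,\frac{\eta_n\lambda_n}{\|d_n\|}\Big\},\qquad \zeta_n=\max\Big\{\rho_n,\frac{-\eta_n\lambda_n}{\|d_n\|}\Big\}.$$

**Compute**

$$\begin{cases}v_n=u_n+\theta_nd_n+\zeta_nd_{n-1},\\ w_n=\iota_n(I-s\nabla\phi)v_n+(1-\iota_n)T_nv_n,\\ u_{n+1}=(1-\lambda_n-\delta_n)v_n+\lambda_nT_nw_n+\delta_nT_nv_n.\end{cases} \tag{1.5}$$

---

Their control conditions are:

- (C1) $\eta_n\to0$;
- (C2) $\iota_n\to0$ and $\sum_n\iota_n=\infty$;
- (C3) $\inf\lambda_n>0$, $\inf\delta_n>0$ and $\sup(\lambda_n+\delta_n)<1$;
- (C4) $c_n\to c\in(0,2/L)$.

Algorithm 1 is presented in [11] as an accelerated method, but no rate is given there. We ask what its negative inertial term can contribute. Suppose that

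$$\mu_n\le\mu\quad\text{and}\quad\rho_n\ge-\rho\qquad\text{for all }n. \tag{1.6}$$

Then $\theta_n+\zeta_n\le\mu$, so one might expect acceleration to require $\mu\ge1$. We show that this is correct exactly when $\rho\le1/2$. For larger $\rho$, an oscillating choice of coefficients can sustain the motion by resonance. Our results concern the smallest inner gap in $N$ iterations.

1. Outside an explicit set of *resonant* pairs $(\mu,\rho)$, there is for each $N$ a planar quadratic problem on which every parameter choice has a gap of order at least $1/N$. Both levels of this problem have a condition number of order $N$.
2. For a resonant pair, one sequence of parameters gives the optimal order $1/N^2$ for all $N$, together with strong convergence. On quadratic inner problems with a small step size, the parameters can satisfy (C1)–(C4) with constant $\lambda_n,\delta_n,c_n$. On general inner problems we give up (C3) and replace (C1) by $\eta_n\lambda_n\to0$.

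The boundary of the resonant set consists of infinitely many arcs, on which the two orders alternate.

Several earlier results are related. Arjevani and Shamir [12] proved that time-invariant methods do not attain the accelerated rate on smooth convex problems. Pasechnyuk-Vilensky and Takáč [13] characterized the rates of stationary finite-memory methods on strongly convex problems. Cyclic step sizes with fixed momentum were studied in [14], and negative momentum was used for convex-concave problems in [15]. These works do not treat time-varying coefficients under (1.6).

Our analysis rests on a scalar recurrence with coefficients in prescribed intervals. The growth of such recurrences was studied by Berenhaut and Lund [16], and the constant $3^{-1/3}$ appears as a boundedness threshold in Berenhaut and Goedhart [17]. We claim no novelty for boundedness criteria of this kind. Acceleration depends on the partial sums of the solutions, which produce the alternation on the boundary. It also requires that the oscillation be stable when gradient steps are added. To our knowledge, no accelerated rate was previously known under (1.6) with $\mu<1$.

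Section 2 collects definitions and lemmas. Section 3 proves the lower bound and the matching constructions. Section 4 specializes them to data classification, and Section 5 concludes.

## 2. Materials and methods

Let $u^*$ be the solution of (1.1), and put $\Delta(u)=F(u)-\min F$ and $f=I-s\nabla\phi$. Throughout, $\mu,\rho,L,R>0$.

**Definition 2.1.** The class $\mathcal P(L,R)$ consists of the problems (1.1)–(1.2), on any real Hilbert space and with starting points $u_{-1}=u_0=u_1$, that satisfy the following conditions. The gradient $\nabla\phi$ is $1$-Lipschitz, $\phi$ is $\sigma$-strongly convex for some $\sigma\in(0,1]$, and

$$\|u_1-u^*\|\le R,\qquad\|\nabla\phi(u^*)\|\le\sigma R.$$

The subclass $\mathcal Q(L,R)$ consists of the problems in which $\psi=0$ and $\varphi$ is quadratic.

**Definition 2.2.** A choice of parameters in Algorithm 1 is *admissible* if $s<2$ and (1.6) holds. Its *error* on a given problem is

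$$e_N=\min_{1\le n\le N}\Delta(T_nv_n).$$

As in [2], the gap is measured after a proximal step, because $u_n$ need not lie in the domain of $\psi$. The range $0<s<2/(1+\sigma)$ used in [11] contains $(0,1)$ and is contained in $(0,2)$. Our lower bounds allow every $s<2$, and our constructions work for every $s<1$.

**Definition 2.3.** Let $\gamma_j=\mu(j+1)\rho^j$ for $j\ge0$. The pair $(\mu,\rho)$ is *resonant* if $\gamma_j\ge1$ for some even $j$, or $\gamma_j>1$ for some odd $j$.

**Lemma 2.4.** [5, Lemma 2.3 and Theorem 3.1] *Let $0<c\le1/L$. For $x\in\mathcal H$, $u\in\operatorname{dom}F$, $\bar u\in\Lambda$ and $n\ge1$,*

$$2c\Delta(Tx)+\|Tx-u\|^2\le2c\Delta(u)+\|x-u\|^2, \tag{2.1}$$

*and $2c\Delta(T^nx)\le\|x-\bar u\|^2/n$.*

For such a step $c$, define

$$\mathfrak m(x)=\inf_{u\in\operatorname{dom}F}\big(2c\Delta(u)+\|x-u\|^2\big)^{1/2}.$$

As an infimum of $1$-Lipschitz functions, $\mathfrak m$ is $1$-Lipschitz. The definition and (2.1) give, for $\bar u\in\Lambda$,

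$$2c\Delta(Tx)\le\mathfrak m(x)^2\le2c\Delta(x),\qquad \mathfrak m(x)\le\|x-\bar u\|,\qquad\|x-Tx\|\le2\mathfrak m(x). \tag{2.2}$$

We also use the standard fact that $f$ is $(1-s\sigma)$-Lipschitz when $s\le1$.

**Lemma 2.5.** [18] *If $T:\mathcal H\to\mathcal H$ is nonexpansive, $x_k\rightharpoonup x$ and $x_k-Tx_k\to0$, then $Tx=x$.*

**Lemma 2.6.** [19] *Let $p_k,r_k\ge0$, $\alpha_k\in[0,1]$ and $p_{k+1}\le(1-\alpha_k)p_k+\alpha_kq_k+r_k$. If $\sum\alpha_k=\infty$, $\limsup q_k\le0$ and $\sum r_k<\infty$, then $p_k\to0$.*

**Lemma 2.7.** [4, Theorem 2.1.7 and its proof] *Let $k\ge1$, and let $E_i\subset\mathbb R^{2k+1}$ be the span of the first $i$ coordinate vectors, with $E_0=\{0\}$. There is a convex quadratic $\varphi$ with an $L$-Lipschitz gradient and a unique minimizer, of norm $R$, such that $\nabla\varphi(E_i)\subset E_{i+1}$ for $0\le i\le 2k$ and*

$$\varphi(u)-\min\varphi\ge\frac{3LR^2}{32(k+1)^2},\qquad\forall u\in E_k.$$

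## 3. Results

In this section, $C$ denotes a positive constant that may change from line to line. It depends only on $\mu,\rho$ and on the fixed weights $\lambda,\delta$ when these occur.

We begin with the lower bound. The first lemma says that, without resonance, a unit impulse produces only a bounded displacement.

**Lemma 3.1.** *Suppose that $(\mu,\rho)$ is not resonant. There is $K=K(\mu,\rho)\ge1$ with the following property. If $D_{-1}=0$, $D_0=1$ and*

$$D_n=\theta_nD_{n-1}+\zeta_nD_{n-2},\qquad\theta_n\in[0,\mu],\quad\zeta_n\in[-\rho,0], \tag{3.1}$$

*for $n\ge1$, then $\big|\sum_{n=0}^ND_n\big|\le K$ for all $N$.*

*Proof.* We have $\gamma_j\le1$ for all $j$, and $\mu,\rho<1$. Hence $S=\sum_{l\ge0}(\rho^l+\gamma_l)$ is finite. The ratios $\gamma_{j+1}/\gamma_j$ decrease strictly, so $\gamma_j$ is maximal at one index or at two consecutive indices. Therefore at most one index $j_*$ has $\gamma_{j_*}=1$, and it is odd. All other $\gamma_j$ are at most some $\bar\gamma<1$.

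Call $m$ a *renewal* if $D_m\ne0$ and $D_{m+1}/D_m\in[0,\mu]$. The index $0$ is a renewal. Given a renewal $m$, put

$$a_l=(-1)^l\frac{D_{m+2l}}{D_m},\qquad b_l=(-1)^l\frac{D_{m+2l+1}}{D_m}.$$

Then $a_0=1$, $0\le b_0\le\mu$, and

$$a_{l+1}=|\zeta_{m+2l+2}|a_l-\theta_{m+2l+2}b_l,\qquad b_{l+1}=\theta_{m+2l+3}a_{l+1}+|\zeta_{m+2l+3}|b_l. \tag{3.2}$$

Let $i$ be the least index with $a_{i+1}<0$, and let $i=\infty$ if there is none. Since $\gamma_l=\mu\rho^l+\rho\gamma_{l-1}$, induction gives

$$0\le a_l\le\rho^l,\qquad0\le b_l\le\gamma_l\qquad(l\le i). \tag{3.3}$$

If $i<\infty$, then $0<-a_{i+1}\le\mu b_i$. Thus $m'=m+2i+1$ is a renewal, and $D_{m'}=(-1)^ib_iD_m$.

Starting from $0$, we divide the indices in this way into segments $[m,m')$, of which the last may be infinite. The numbers $|D_m|$ at their left ends are nonincreasing. By (3.3), every partial sum within one segment has absolute value at most $S$. The sum over a complete finite segment is $PD_m$, where

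$$P=\sum_{l=0}^i(-1)^la_l+\sum_{l=0}^{i-1}(-1)^lb_l.$$

If $j_*$ exists, let $2h$ be the value of this expression for $i=j_*$, $a_l=\rho^l$ and $b_l=\gamma_l$. Otherwise let $h=0$. We claim that

$$|PD_m-h(D_m-D_{m'})|\le C(|D_m|-|D_{m'}|). \tag{3.4}$$

**Case 1.** Suppose that $\gamma_i<1$. The left side of (3.4) is at most $(S+2|h|)|D_m|$, whereas $|D_m|-|D_{m'}|\ge(1-\bar\gamma)|D_m|$. This proves (3.4).

**Case 2.** Suppose that $i=j_*$. By (3.2),

$$\gamma_l-b_l\ge\mu(\rho^l-a_l)+\rho(\gamma_{l-1}-b_{l-1}),\qquad1\le l\le i.$$

Since $\gamma_i=1$, all the differences $\rho^l-a_l$ and $\gamma_l-b_l$ with $l\le i$ are at most $(1-b_i)/(\mu\rho^i)$. Hence $|P-2h|\le C(1-b_i)$. Because $i$ is odd, $D_m-D_{m'}=(1+b_i)D_m$. The left side of (3.4) is therefore at most

$$\big(|P-2h|+|h|(1-b_i)\big)|D_m|\le C(1-b_i)|D_m|,$$

as required.

Summing (3.4) over consecutive complete segments, both differences telescope. The sum over these segments has absolute value at most $2|h|+C$. An incomplete segment contributes at most $S$. □

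**Theorem 3.2.** *Suppose that $(\mu,\rho)$ is not resonant. For every $N\ge1$ there is a problem in $\mathcal Q(L,R)$, with $\mathcal H=\mathbb R^2$, on which every admissible choice of parameters satisfies*

$$e_N\ge\frac{LR^2}{432KN}.$$

*The parameters may depend on the problem and on the iterates, and they need not satisfy (C1)–(C4).*

*Proof.* Let $\sigma=1/(24KN)$, and take

$$\phi(a,b)=\tfrac12(\sigma a^2+b^2),\qquad\varphi=L\phi,\qquad\psi=0,\qquad u_1=(R,0).$$

Then $u^*=0$. All the generated points lie on the first axis, and we identify them with real numbers. On this axis $T_n$ and $f$ are multiplications by numbers in $[1-2\sigma,1]$. Hence $u_{n+1}=(1-\kappa_n)v_n$ with $0\le\kappa_n\le4\sigma$. It follows that

$$d_{n+1}=\theta_nd_n+\zeta_nd_{n-1}+r_n,\qquad|r_n|=\frac{\kappa_n}{1-\kappa_n}|u_{n+1}|\le8\sigma|u_{n+1}|.$$

Fix the values of $\theta_n,\zeta_n$ that occur in the run. This recurrence is then linear, with $d_0=d_1=0$. By superposition and Lemma 3.1, the number $M=\max_{n\le N}|u_{n+1}-R|$ satisfies

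$$M\le K\sum_{n=1}^N|r_n|\le8KN\sigma(R+M)=\tfrac13(R+M).$$

Thus $M\le R/2$. For $n\le N$ we obtain $v_n\ge u_{n+1}\ge R/2$, and so $T_nv_n\ge R/3$. Therefore $e_N\ge L\sigma R^2/18$. □

Next, we turn to resonant pairs. A *word* is a list $W=(\theta_i,\zeta_i)_{i=1}^n$ of points of $[0,\mu]\times[-\rho,0]$ with $\zeta_1=0$. For $\xi\in\mathbb R$, it defines the scalar iteration

$$U_i=(1-\xi)(U_{i-1}+\theta_iD_{i-1}+\zeta_iD_{i-2}),\qquad D_i=U_i-U_{i-1},\qquad 1\le i\le n. \tag{3.5}$$

Since $\zeta_1=0$, we have $(U_n,D_n)^\top=A_W(\xi)(U_0,D_0)^\top$ for a polynomial matrix $A_W$. We define $p,q,g$ and, when $g\ne0$, the number $\ell$ by

$$A_W(\xi)=\begin{pmatrix}1+O(\xi)&p+O(\xi)\\-q\xi+O(\xi^2)&g+O(\xi)\end{pmatrix},\qquad\det A_W(\xi)=g(1-\ell\xi)+O(\xi^2). \tag{3.6}$$

If $W_1$ is followed by $W_2$, matrix multiplication gives

$$g=g_1g_2,\qquad p=p_1+g_1p_2,\qquad q=q_2+g_2q_1,\qquad\ell=\ell_1+\ell_2. \tag{3.7}$$

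For $\beta\in[0,1]$, let $\beta W$ be the word obtained by multiplying $\theta_1$ and, if it is present, $\zeta_2$ by $\beta$. This has the same effect as replacing $D_0$ by $\beta D_0$.

The one-letter word $(1,0)$ has $g=p=q=\ell=1$. The next lemma provides a substitute for it at every resonant pair.

**Lemma 3.3.** *If $(\mu,\rho)$ is resonant, there is a word with $g=1$, $p=q\in(0,1]$ and $\ell>0$.*

*Proof.* If $\rho\ge1$, we decrease it to a value below $1$ for which some $\gamma_j$ still exceeds $1$. So assume $\rho<1$. Choose $j$ maximizing $(j+1)\rho^j$, and choose it even if possible. Put

$$\nu_*=\frac1{(j+1)\rho^j}.$$

Resonance gives $\nu_*\le\mu$, with strict inequality if $j$ is odd. Maximality gives $\rho\ge j/(j+1)$. Hence $(l+1)\rho^l$ is nondecreasing for $l\le j$, and $(j+1)\nu_*=\rho^{-j}<3$.

For $0<\nu\le\mu$, let $W(\nu)$ be the word of length $n=2j+1$ given by

$$(\nu,0),\ (0,-\rho),\ (\nu,-\rho),\ \dots,\ (0,-\rho),\ (\nu,-\rho).$$

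We first compute its coefficients. Let $k\mapsto\chi(i,k)$ solve (3.1) for this word, with $\chi(i,i-1)=0$ and $\chi(i,i)=1$. Write $\chi_k=\chi(0,k)$. Induction gives

$$\chi_{2l}=(-\rho)^l,\qquad\chi_{2l+1}=\nu(l+1)(-\rho)^l. \tag{3.8}$$

Moreover, $\chi(i,n)=\chi_{n-i}$. For even $i$ this follows from periodicity. For odd $i$ it holds because the solution is $1,0,-\rho,0,\rho^2,\dots$.

Put $p_i=\chi_1+\dots+\chi_i$. To first order in $\xi$, step $i$ of (3.5) adds the impulse $-\xi(U_0+p_iD_0)$ to $D_i$. Up to terms $O(\xi^2)$, the entries $a_{11},a_{21},a_{22}$ of $A_{W(\nu)}$ are therefore

$$1-\xi\sum_{1\le i\le k\le n}\chi(i,k),\qquad-\xi\sum_{i=1}^n\chi(i,n),\qquad\chi_n-\xi\sum_{i=1}^n\chi(i,n)p_i,$$

and $a_{12}=p_n+O(\xi)$. Consequently,

$$g=\nu(j+1)(-\rho)^j,\qquad q=a+\nu b,\qquad p=q-1+g, \tag{3.9}$$

where $a=\sum_{l=0}^j(-\rho)^l$ and $b=\sum_{l=0}^{j-1}(l+1)(-\rho)^l$. Expanding the determinant gives

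$$g\ell=ng+\sum_{1\le i<k<n}\big[\chi_n\chi(i,k)-\chi(i,n)\chi_k\big]. \tag{3.10}$$

We now show that $\ell>0$ for $\nu=\nu_*$. Fix $i\ge1$, and let

$$\Omega_k=\chi_{k+1}\chi(i,k)-\chi(i,k+1)\chi_k.$$

Then $\Omega_{i-1}=-\chi_{i-1}$, and $\Omega_k=\rho\Omega_{k-1}$ for $i\le k<n$. The sequence $m\mapsto\chi_m\chi(i,k)-\chi(i,m)\chi_k$ solves (3.1), vanishes at $m=k$, and equals $\Omega_k$ at $m=k+1$. Thus the bracket in (3.10) equals

$$\Omega_k\,\chi(k+1,n)=-\rho^{k-i+1}\chi_{i-1}\chi_{n-k-1}.$$

For $\nu=\nu_*$ we have $g=(-1)^j$, and hence

$$\ell=2j+1-(-1)^j\Sigma,\qquad\Sigma=\sum_{m=0}^{2j-2}\rho^{2j-m}\sum_{k=0}^m\chi_k\chi_{m-k}.$$

The sequence (3.8) has generating function $(1+\rho w^2)^{-1}+\nu w(1+\rho w^2)^{-2}$. Squaring it, we find

$$\Sigma=\sum_{l=0}^{j-1}(-1)^l(l+1)\rho^{2j-l}+\sum_{l=0}^{j-2}(-1)^l\Big[2\nu_*\binom{l+2}2\rho^{2j-l-1}+\nu_*^2\binom{l+3}3\rho^{2j-l-2}\Big].$$

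Both sums alternate, and their terms increase in absolute value. Each nonempty sum therefore lies between zero and its last term. The first sum makes a nonnegative contribution to $\ell$. The second has absolute value at most

$$2\nu_*\binom j2\rho^{j+1}+\nu_*^2\binom{j+1}3\rho^j=\frac{\rho j(j-1)}{j+1}+\frac{\nu_*j(j-1)}6\le\frac{3j}2.$$

Thus $\ell\ge1+j/2>0$ for the word $W(\nu_*)$.

Finally, put $a'=\sum_{l=0}^{j-1}(-\rho)^l\ge0$. Direct summation gives

$$(1+\rho)a=1-(-\rho)^{j+1},\qquad(1+\rho)\nu_*b=\nu_*a'-(-1)^j\frac j{j+1}. \tag{3.11}$$

**Case 1.** Let $j$ be even, and take $W(\nu_*)$. Then $g=1$ and $p=q$. By (3.11),

$$(1+\rho)q=1+\rho^{j+1}+\nu_*a'-\frac j{j+1}>0.$$

Also $a\le1$, and pairing consecutive terms shows that $b\le0$. Hence $q\le1$.

**Case 2.** Let $j$ be odd. Then $a'=(1+\rho^j)/(1+\rho)\ge\rho^j$, so $\nu_*a'\ge1/(j+1)$. By (3.11),

$$(1+\rho)(\nu_*b-a)\ge\rho^{j+1}>0.$$

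For $t>1$ with $t\nu_*\le\mu$, put $W_\pm=W(t^{\pm1}\nu_*)$, so that $g_\pm=-t^{\pm1}$. Take the concatenation $W_+W_-W_-W_+$. By (3.9),

$$p_+-tp_-=q_+-tq_-=(t-1)(\nu_*b-a).$$

Hence (3.7) gives

$$g=1,\qquad p=q=\frac{(t-1)^2}t(\nu_*b-a),\qquad\ell=2\ell_++2\ell_-.$$

For $t$ close to $1$, we have $p\in(0,1]$, and $\ell>0$ by continuity. □

From now on, $W$ is the word of Lemma 3.3, and $c_n=c\le1/L$.

A *free step* with data $(\theta,\zeta,\lambda,\delta,\iota)$ is the step (1.5) with these values and no truncation. For the moment, we allow the data to lie on the boundary of their ranges. A *block* $B$ is a finite list of free steps with $\iota=0$, in which the first step has $\theta=\zeta=0$ and the second has $\zeta=0$. Its iterates depend only on its starting point $x$. We denote the last one by $Bx$.

**Definition 3.4.** A sequence of blocks $\{B_k\}_{k\ge1}$ is *accelerating* on a class of problems if $B_k$ has at most $C2^k$ steps and the following hold for every problem of the class, every $x\in\mathcal H$ and every $\bar u\in\Lambda$:

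- (B1) $\|B_kx-\bar u\|\le\|x-\bar u\|$, and every iterate of the block is within $C\|x-\bar u\|$ of $\bar u$;
- (B2) $\mathfrak m(B_kx)\le C2^{-k}\|x-\bar u\|$;
- (B3) every increment in the block has norm at most $C\mathfrak m(x)$.

For quadratic problems it is enough to repeat $W$ and to restart at doubling intervals. Restarting is a familiar device; see, for example, [20].

**Lemma 3.5.** *Let $(\mu,\rho)$ be resonant. There is $c_0=c_0(\mu,\rho)\in(0,1]$ with the following property. If $c\le c_0/L$, $\lambda,\delta>0$ and $\lambda+\delta<1$, then there are accelerating blocks on $\mathcal Q(L,R)$ in which every step has the weights $\lambda,\delta$.*

*Proof.* We first study (3.5) for $0<\xi\le\xi_0$, with $\xi_0$ small. By (3.6), the discriminant of $A=A_W(\xi)$ is

$$(a_{11}-a_{22})^2+4a_{12}a_{21}=-4p^2\xi+O(\xi^2).$$

Its eigenvalues are therefore $re^{\pm i\omega}$, where

$$r=1-\tfrac12\ell\xi+O(\xi^2),\qquad\omega=p\sqrt\xi\,(1+O(\xi)).$$

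The matrix $J=(A-r\cos\omega\,I)/(r\sin\omega)$ satisfies $J^2=-I$. Hence

$$A^m=r^m\big(\cos(m\omega)I+\sin(m\omega)J\big). \tag{3.12}$$

Both $J_{11}=(a_{11}-a_{22})/(2r\sin\omega)$ and $J_{21}$ are $O(\sqrt\xi)$. With $\vartheta=\arctan J_{11}$, we have

$$(A^m)_{11}=\frac{r^m\cos(m\omega-\vartheta)}{\cos\vartheta}.$$

Since $\ell>0$ and $1/\cos\vartheta=1+O(\xi)$, there is an integer $m_0\ge1$ such that

$$|(A^m)_{11}|\le e^{-\ell m\xi/4}|\cos(m\omega-\vartheta)|,\qquad m\ge m_0. \tag{3.13}$$

Decrease $\xi_0$ so that $m_0\omega\le1$ and $|\vartheta|\le1/4$.

A *run of length $m$* consists of $0W$ followed by $m-1$ copies of $W$. It multiplies $U$ by $(A^m)_{11}$. Let $B_k$ consist of runs of lengths $m_0,2m_0,\dots,2^km_0$. It has at most $C2^k$ steps and multiplies $U$ by a polynomial $P_k(\xi)$. By (3.13), $|P_k(\xi)|\le1$. We claim that

$$\sqrt\xi\,|P_k(\xi)|\le C2^{-k}. \tag{3.14}$$

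Put $\omega_i=2^im_0\omega-\vartheta$, and choose $i_0\ge0$ with $1/2<2^{i_0}m_0\omega\le1$. If $i_0>k$, then $\sqrt\xi\le C2^{-k}$ and the claim follows. Otherwise, we use the doubling argument of Viète's product. Since $2\omega_i=\omega_{i+1}-\vartheta$,

$$|\sin\omega_i\cos\omega_i|\le\tfrac12\big(|\sin\omega_{i+1}|+|\vartheta|\big).$$

Applying this for $i=i_0,\dots,k$ gives

$$|\sin\omega_{i_0}|\prod_{i=i_0}^k|\cos\omega_i|\le2^{i_0-k-1}+|\vartheta|.$$

Here $\omega_{i_0}\in[1/4,5/4]$, $2^{i_0}\sqrt\xi\le C$ and $|\vartheta|\le C\sqrt\xi$. Together with (3.13), these bounds yield

$$\sqrt\xi\,|P_k(\xi)|\le C\big(2^{-k}+\xi e^{-\ell2^k\xi/4}\big)\le C2^{-k},$$

which proves (3.14).

Start the block at $U=1$. Every run then starts with $|U|\le1$. By (3.12), at the end of each word,

$$|U|\le C,\qquad|D|\le C\sqrt\xi. \tag{3.15}$$

Inside a word, $U_i$ and $D_i$ are linear forms in $(U_0,D_0)$ with bounded coefficients, and the coefficient of $U_0$ in $D_i$ is $O(\xi)$. So (3.15) holds at every step. All these bounds are also valid at $\xi=0$.

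Now let $Q=\nabla^2\varphi$ and $c_0=\min\{1,\xi_0/2\}$. A free step with $\iota=0$ reads $u_{n+1}-\bar u=(I-X)(v_n-\bar u)$, where

$$X=(\delta+2\lambda)cQ-\lambda c^2Q^2,\qquad(\lambda+\delta)cQ\preceq X\preceq2cQ\preceq\xi_0I.$$

We apply the spectral theorem to $X$. The bounds $|P_k|\le1$ and (3.15) give (B1). By (2.2),

$$\mathfrak m(B_kx)^2\le2c\Delta(B_kx)\le\frac{\|X^{1/2}P_k(X)(x-\bar u)\|^2}{\lambda+\delta},$$

so (3.14) gives (B2). Finally, (3.15) bounds every increment by $C\|X^{1/2}(x-\bar u)\|$. For any $u\in\mathcal H$,

$$\|X^{1/2}(x-\bar u)\|\le\sqrt2\big(\sqrt{2c\Delta(u)}+\|x-u\|\big).$$

Taking the infimum over $u$ bounds this norm by $2\mathfrak m(x)$, which gives (B3). □

For general inner problems we make one proximal step per word. The resulting recursion is a variant of FISTA of the kind considered by Kim and Fessler [21], and the estimate below follows the argument of [5].

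**Lemma 3.6.** *If $(\mu,\rho)$ is resonant and $c=1/L$, there are accelerating blocks on $\mathcal P(L,R)$.*

*Proof.* Let $M=2^k$, $\beta_0=0$, and $\beta_i=(i-1)/(i+2)$ for $i\ge1$. The block $B_k$ consists of the words $\beta_0W,\dots,\beta_{M-1}W$. We use $(\lambda,\delta)=(0,1)$ at the last step of each word and $(\lambda,\delta)=(0,0)$ at all other steps.

Let $x_i$ be the iterate at the start of the word $\beta_iW$, and let $D_i$ be the latest increment. We take $x_0=x$ and $D_0=0$. Since $g=1$,

$$y_i=x_i+p\beta_iD_i,\qquad x_{i+1}=Ty_i=y_i-G_i,\qquad D_{i+1}=\beta_iD_i-G_i,$$

where $G_i=y_i-Ty_i$. By (2.1),

$$2c\big(\Delta(x_{i+1})-\Delta(u)\big)\le2\langle G_i,y_i-u\rangle-\|G_i\|^2. \tag{3.16}$$

Put $t_i=1+i/2$, $a_i=1+pi/2$ and $z_i=x_i+t_i(y_i-x_i)$. The identity $t_{i+1}\beta_{i+1}=t_i-1$ gives $z_{i+1}=z_i-a_iG_i$.

Add (3.16) at $u=\bar u$ to $t_i-1$ times (3.16) at $u=x_i$, and multiply by $a_i$. For $i=0$, the second inequality and the term involving $\Delta(x_0)$ are omitted. Since $a_i\le t_i$, we obtain

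$$2ca_it_i\Delta(x_{i+1})+\|z_{i+1}-\bar u\|^2\le2ca_i(t_i-1)\Delta(x_i)+\|z_i-\bar u\|^2.$$

For $i\ge1$ we have $a_{i-1}t_{i-1}-a_i(t_i-1)=(2-p)/4>0$. Hence

$$2ca_it_i\Delta(x_{i+1})+\|z_{i+1}-\bar u\|^2\le\|x-\bar u\|^2. \tag{3.17}$$

Since $a_{M-1}t_{M-1}\ge pM^2/4$, this proves (B2). The point $y_i$ is a convex combination of $x_i$ and $z_i$, and $T$ is nonexpansive. Thus (3.17) also gives $\|x_i-\bar u\|\le\|x-\bar u\|$ by induction.

Next, (3.16) at $u=x_i$ and $p\le1$ give, for $i\ge1$,

$$2c\Delta(x_{i+1})+p\|D_{i+1}\|^2\le2c\Delta(x_i)+p\|\beta_iD_i\|^2.$$

Since $x_1=Tx$ and $D_1=Tx-x$, it follows from (2.2) that $p\|D_i\|^2\le5\mathfrak m(x)^2$. The remaining increments in a word are fixed multiples of $\beta_iD_i$. This proves (B3). Because $\mathfrak m(x)\le\|x-\bar u\|$ and $W$ has a fixed length, it also completes (B1). □

We now assemble the blocks into a choice of parameters for Algorithm 1. The numbers $\varepsilon_k$ and $C_1$ are fixed in the proof of Theorem 3.7.

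---

**Algorithm 2** Resonant choice of parameters

**Input:** accelerating blocks $\{B_k\}$ for the step $c$, a number $s\in(0,1)$, and $\lambda,\delta>0$ with $\lambda+\delta<1$.

**For** $k\ge1$:

1. Form stage $k$ from one free step with data $(0,0,\lambda,\delta,\alpha_k)$, where $\alpha_k=1/(k+1)$, followed by $B_k$.
2. Wherever the data violate a strict inequality required by Algorithm 1, move them into the required range by at most $\varepsilon_k\le2^{-k}$, keeping (1.6).
3. Use the resulting data as $(\mu_n,\rho_n,\lambda_n,\delta_n,\iota_n)$. Throughout the stage, set $c_n=c$ and $\eta_n=C_1R/(k\lambda_n)$.

---

**Theorem 3.7.** *Let $(\mu,\rho)$ be resonant and $s\in(0,1)$.*

*(1) Let $\lambda,\delta>0$, $\lambda+\delta<1$ and $0<c\le c_0/L$. There is an admissible choice of parameters satisfying (C1)–(C4), with $\lambda_n=\lambda$, $\delta_n=\delta$ and $c_n=c$, such that for every problem in $\mathcal Q(L,R)$,*

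$$u_n\to u^*\qquad\text{and}\qquad e_N\le\frac{CR^2}{cN^2},\quad\forall N\ge1. \tag{3.18}$$

*(2) Let $c=1/L$. There is an admissible choice of parameters with $c_n=c$, satisfying (C2) and $\eta_n\lambda_n\to0$, such that (3.18) holds for every problem in $\mathcal P(L,R)$.*

*Proof.* For (1), use Algorithm 2 with the blocks of Lemma 3.5. For (2), use the blocks of Lemma 3.6 and $\lambda=\delta=1/3$. We first study the run without truncation, and then verify that truncation never occurs.

Let $n_k$ be the first index of stage $k$, and put $y_k=u_{n_k}$. Then $n_{k+1}\le C2^k$.

The mappings $T$ and $f$ are nonexpansive, $Tu^*=u^*$, and $\|f(u^*)-u^*\|\le R$. Therefore every run of free steps satisfies the crude bound $\|u_n-u^*\|\le C^nR$. Moreover, step $n$ is $C$-Lipschitz in the three latest iterates and $C^nR$-Lipschitz in its five data. These constants do not depend on the problem.

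We can thus fix $\varepsilon_k$, independently of the problem, so that all the points $v_n,u_{n+1}$ of stage $k$ are within $2^{-k}R$ of those of the unmodified stage started at $y_k$. The unmodified stage computes

$$\hat w_k=\alpha_kf(y_k)+(1-\alpha_k)Ty_k,\qquad x_k=(1-\lambda-\delta)y_k+\lambda T\hat w_k+\delta Ty_k,$$

and then $B_kx_k$. In particular,

$$\|y_{k+1}-B_kx_k\|\le2^{-k}R. \tag{3.19}$$

First, we prove the rate. Since

$$\|f(y)-u^*\|\le(1-s\sigma)\|y-u^*\|+s\sigma R,$$

we have $\|x_k-u^*\|\le\max\{\|y_k-u^*\|,R\}$. By (B1) and (3.19), all the points $x_k,y_k$ are within $2R$ of $u^*$. Now (B2), (3.19) and the Lipschitz continuity of $\mathfrak m$ give

$$\mathfrak m(y_k)\le C2^{-k}R,\qquad\mathfrak m(v_{n_k})\le C2^{-k}R. \tag{3.20}$$

If $n_k\le N<n_{k+1}$, then (2.2) yields

$$2c\,e_N\le\mathfrak m(v_{n_k})^2\le C4^{-k}R^2\le CR^2/N^2.$$

Next, we check the truncation. By (2.2) and (3.20),

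$$\|x_k-y_k\|\le2\|Ty_k-y_k\|+\|\hat w_k-Ty_k\|\le4\mathfrak m(y_k)+4R\alpha_k\le CR/k.$$

Hence $\mathfrak m(x_k)\le CR/k$. By (B3) and the choice of $\varepsilon_k$, every increment produced in stage $k$ has norm at most $CR/k$. The same bound, with a larger constant, covers the incoming increment $d_{n_k}$. For a sufficiently large $C_1$, we therefore have

$$\max\{\mu,\rho\}\|d_n\|\le\eta_n\lambda_n,\qquad\forall n\ge1.$$

By induction, Algorithm 1 has $\theta_n=\mu_n$ and $\zeta_n=\rho_n$ and generates the run just studied.

Condition (C2) holds because $\iota_{n_k}=1/(k+1)$ and the other $\iota_n$ in stage $k$ are at most $2^{-k}$. Clearly $\eta_n\lambda_n\to0$. In (1), the weights are never modified, so (C1), (C3) and (C4) hold as well.

Finally, we prove strong convergence. The inequality $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ gives

$$\|\hat w_k-u^*\|^2\le(1-s\sigma\alpha_k)\|y_k-u^*\|^2-2s\alpha_k\langle\nabla\phi(u^*),\hat w_k-u^*\rangle.$$

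Using convexity of the squared norm, (B1) and (3.19), we obtain

$$\|y_{k+1}-u^*\|^2\le(1-\lambda s\sigma\alpha_k)\|y_k-u^*\|^2-2\lambda s\alpha_k\langle\nabla\phi(u^*),\hat w_k-u^*\rangle+5R^22^{-k}. \tag{3.21}$$

By (2.2) and (3.20), $y_k-Ty_k\to0$, and hence $\hat w_k-y_k\to0$. Lemma 2.5 shows that every weak cluster point of the bounded sequence $\{\hat w_k\}$ lies in $\Lambda$. The optimality of $u^*$ then gives

$$\liminf_{k\to\infty}\langle\nabla\phi(u^*),\hat w_k-u^*\rangle\ge0.$$

Lemma 2.6, applied to (3.21), yields $y_k\to u^*$, and so $x_k\to u^*$. By (B1), every iterate produced in stage $k$ is within $C\|x_k-u^*\|+2^{-k}R$ of $u^*$. Therefore $u_n\to u^*$. □

**Corollary 3.8.** *Let $\mathcal E_N$ be the infimum, over admissible choices of parameters, of the supremum of $e_N$ over $\mathcal P(L,R)$. Up to positive factors depending only on $\mu$ and $\rho$,*

$$\mathcal E_N\asymp\begin{cases}LR^2/N^2&\text{if }(\mu,\rho)\text{ is resonant},\\ LR^2/N&\text{otherwise}.\end{cases}$$

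*The same holds for $\mathcal Q(L,R)$. If $\mu=\rho$, the first alternative holds exactly when $\mu\ge3^{-1/3}$.*

*Proof.* Theorems 3.2 and 3.7 give two of the four bounds.

For the lower bound of order $N^{-2}$, take $\varphi$ from Lemma 2.7 with $k=2N$, together with $\psi=0$, $\phi=\frac12\|\cdot\|^2$ and $u_1=0$. Induction gives $u_n\in E_{2n-2}$ and $T_nv_n\in E_{2n-1}$ for $n\le N$, so Lemma 2.7 applies.

For the upper bound of order $N^{-1}$, take $c_n=1/L$ and $s<1$, and let $\mu_n,\rho_n,\lambda_n,\iota_n\to0$ and $\delta_n\to1$ for each $n\le N$. The Lipschitz estimates in the preceding proof show that $v_N\to T^{N-1}u_1$, uniformly over the class. Lemma 2.4 and (2.2) give $\mathcal E_N\le LR^2/N$.

If $\mu=\rho$, then $\gamma_j=(j+1)\mu^{j+1}$. The maximum of $m^{1/m}$ over positive integers is attained at $m=3$, which corresponds to the even index $j=2$. □

**Remark 3.9.** Below $\mu=1$, acceleration comes from the variation of the coefficients. If $(\theta_n,\zeta_n)$ is a constant pair in $[0,1)\times(-1,0]$, the solutions of (3.1) decay geometrically. The proof of Theorem 3.2 then gives a lower bound of order $1/N$.

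**Remark 3.10.** Theorem 3.4 of [11] asserts strong convergence under (C1)–(C4). We could not use it, because its proof treats $\sup_n(1-(1-\tau)\lambda_n\iota_n)/\iota_n$ as finite although $\iota_n\to0$. Here $\tau$ is the contraction constant of $f$.

In fact, these conditions alone are insufficient. Let $\mathcal H=\mathbb R$, $\varphi=\psi=0$, $\phi(u)=u^2/2$, $s=1/2$, $\lambda_n=\delta_n=1/3$ and $\iota_n=1/(n+1)$. Put

$$u_n=\sqrt{n+2},\qquad v_n=\frac{u_{n+1}}{1-\iota_n/6},\qquad\rho_n=-1,\qquad\mu_n=\frac{v_n-u_n+d_{n-1}}{d_n}.$$

The sequence $\{\mu_n\}$ is positive and bounded, so $\eta_n=3\max\{\mu_n,1\}d_n\to0$. With these parameters and a constant $c_n$, Algorithm 1 started at $1,\sqrt2,\sqrt3$ generates the divergent sequence $\{u_n\}$.

## 4. Application in data classifications

We now state what the results give for the extreme learning machine [22], the model used in [11]. The statements in this section are consequences of the theorems; we report no numerical experiments.

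Let $\mathbf H\ne0$ be the hidden-layer output matrix and $\mathbf t$ the vector of labels $\pm1$. The output weights solve (1.1)–(1.2) with

$$\varphi(u)=\|\mathbf Hu-\mathbf t\|_2^2,\qquad\psi(u)=\kappa\|u\|_1,\qquad\phi(u)=\tfrac12\|u\|_2^2, \tag{4.1}$$

where $\kappa\ge0$. With $u_1=0$, this problem belongs to $\mathcal P(L,R)$ for $L=2\lambda_{\max}(\mathbf H^\top\mathbf H)$ and any $R\ge\|u^*\|$. It belongs to $\mathcal Q(L,R)$ when $\kappa=0$.

**Corollary 4.1.** *Let $(\mu,\rho)$ be resonant. Apply to (4.1) the parameters of Theorem 3.7(2), or those of Theorem 3.7(1) if $\kappa=0$. Let $\hat u_N$ be a point $T_nv_n$ attaining $e_N$, and let $b>0$. Among the training samples with $|(\mathbf Hu^*)_i|\ge b$, at most $CR^2/(cb^2N^2)$ receive different signs from $\hat u_N$ and $u^*$.*

*Proof.* The inclusion $-\nabla\varphi(u^*)\in\partial\psi(u^*)$ gives $\Delta(u)\ge\|\mathbf H(u-u^*)\|_2^2$. At $u=\hat u_N$, each sample in question contributes at least $b^2$ to the right side. Now apply (3.18). □

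The critical bound on the positive coefficient is

$$\mu_*(\rho)=\frac1{(j+1)\rho^j}\qquad\text{for}\quad\frac j{j+1}\le\rho\le\frac{j+1}{j+2}.$$

Acceleration is possible for $\mu>\mu_*(\rho)$ and impossible for $\mu<\mu_*(\rho)$. At equality, it is possible on the closed arcs with even $j$ and impossible on the open arcs with odd $j$. If $\rho\ge1$, every $\mu>0$ suffices. Table 1 lists some values.

**Table 1.** The critical bound and the order of $\mathcal E_N$ on the critical curve.

| $\rho$ | $\mu_*(\rho)$ | Order at $\mu=\mu_*(\rho)$ |
|---|---|---|
| $(0,1/2]$ | $1$ | $N^{-2}$ |
| $3/5$ | $5/6$ | $N^{-1}$ |
| $2/3$ | $3/4$ | $N^{-2}$ |
| $3^{-1/3}$ | $3^{-1/3}$ | $N^{-2}$ |
| $7/9$ | $729/1372$ | $N^{-1}$ |
| $9/10$ | $\approx0.258$ | $N^{-2}$ |

The experiments in [11] use $\rho_n=-10^{-4}$. This value belongs to the first row, where the negative term does not lower the threshold.

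**Example 4.2.** Let $\mu=\rho=r=3^{-1/3}$. The word of Lemma 3.3 is

$$(r,0),\ (0,-r),\ (r,-r),\ (0,-r),\ (r,-r).$$

In the absence of gradient steps, it transforms a unit increment successively into

$$r,\quad-r,\quad-2r^2,\quad r^2,\quad3r^3=1.$$

It has $p=q=1-r^2$ and $\ell=(17-4r)/3$. Theorem 3.7(1) applies, for instance, with $\lambda=0.5$ and $\delta=0.4$, the limiting weights in the experiments of [11]. This pattern, restarted and adjusted as in Algorithm 2, gives the accelerated rate for least-squares training with a sufficiently small step. Yet the mean of $\theta_n+\zeta_n$ over one period is $-r/5<0$.

## 5. Conclusions

For every pair of bounds on the two inertial coefficients, we determined the optimal worst-case order of the smallest inner gap of Algorithm 1. It is $N^{-2}$ at resonant pairs and $N^{-1}$ at all others. The negative inertial term lowers the momentum needed for acceleration exactly when its size is allowed to exceed $1/2$.

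The constants in our bounds are not optimized, and the convergence to the outer solution is proved without a rate. Under (C1)–(C4), we obtained acceleration for quadratic inner problems only. It remains open whether a resonant pair with $\mu<1$ allows acceleration on all composite problems when the relaxation weights satisfy (C3).

## Use of AI tools declaration

This article was written by an AI system.
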